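# Fractional warnings and the best 1RSB bound in random MAX-NAE-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unsatisfiable regime of random regular $k$-NAE-SAT, the cavity method with one step of replica symmetry breaking (1RSB) predicts the ground state energy. Bartha, Sun and Zhang (2019) proved for large $k$ that the prediction is too low at clause densities $\alpha$ between the Gardner threshold $\alpha_{\rm Ga}\asymp4^k/k^3$ and $4^k/k$. The prediction is the value of the one-step interpolation functional at a single trial, whose cavity fields are integers. Their theorem therefore does not say how good a one-step bound can be, or whether another one-step trial is exact.

We answer both questions for large $k$ and $4^k/k^4\le\alpha\le4^k/k$. We maximize the one-step functional over all Parisi parameters and all distributions of real-valued surveys. The maximum exceeds the integer prediction by $(1+o_k(1))\,x\,\mathrm{ex}(\kappa)/12$. Here $x$ is the predicted density of free variables, $\kappa$ is the Gardner eigenvalue, and $\mathrm{ex}(\kappa)n$ is the asymptotic number of edges minus vertices in the giant component of $G(n,\kappa/n)$. The ground state energy exceeds this maximum by at least $x\,\mathrm{ex}(\kappa)/400$. Thus for $\alpha_{\rm Ga}<\alpha\le4^k/k$, one step already suffices to refute the prediction, and yet no one-step trial is exact.

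## 1. Introduction

An instance of **random regular $k$-NAE-SAT** has $N$ Boolean variables and $N\alpha$ clauses of size $k$, with every variable occurring $d=\alpha k$ times. The occurrences are matched to clauses by the configuration model, and each is negated independently with probability $1/2$. A clause is violated when its literals all take the same value. For large $k$, satisfiability is lost at $\alpha=2^{k-1}\ln2-O(1)$ [DSS16]. Beyond this point the basic quantity is the **ground state energy**
$$
\mathsf e_\bullet=\liminf_{N\to\infty}\frac1N\,\mathbb E\Big[\min_{\sigma\in\{\pm1\}^N}\#\{\text{clauses violated by }\sigma\}\Big].
$$

The interpolation method [FL03, PT04, SSZ16] bounds $\mathsf e_\bullet$ from below. Each bound is indexed by a **trial**, which specifies a number of steps of replica symmetry breaking, a Parisi parameter for each step, and a distribution of cavity fields. For random $k$-SAT, the optimum over trials with real fields and arbitrarily many steps is known to give the ground state energy [Pan26]. It is natural to call a model 1RSB when one step is enough.

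The usual 1RSB prediction comes from a particular one-step trial, the survey propagation solution with fields in $\{-1,0,1\}$. We call its value $\mathsf e_{\rm int}$. This solution is expected to fail when its **Gardner eigenvalue** $\kappa$, the rate of "bug proliferation" [MR03, KPW04], exceeds one. For large $k$, Bartha, Sun and Zhang [BSZ19] showed that $\kappa$ crosses one at a density $\alpha_{\rm Ga}\asymp4^k/k^3$. They then used a two-step trial to prove $\mathsf e_\bullet>\mathsf e_{\rm int}$ for $\alpha_{\rm Ga}<\alpha\le4^k/k$, without an explicit size for the gap.

This excludes one formula. Let $\mathsf e_{\rm one}$ be the best bound given by **any** one-step trial, with real fields whose distribution may vary from site to site. Then $\mathsf e_{\rm int}\le\mathsf e_{\rm one}\le\mathsf e_\bullet$, and the theorem of [BSZ19] says that at least one of these inequalities is strict. We show that both are, and we determine the first gap asymptotically.

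Let $s=s(\kappa)$ be the largest root of $s=1-e^{-\kappa s}$, and put
$$
\mathrm{ex}(\kappa)=\kappa s\Big(1-\frac s2\Big)-s. \tag{1.1}
$$
This is the limiting **excess** (edges minus vertices, divided by $n$) of the giant component of $G(n,\kappa/n)$. It vanishes for $\kappa\le1$, is positive for $\kappa>1$, and is asymptotic to $\frac23(\kappa-1)^3$ as $\kappa\downarrow1$. Let $x$ be the mass of the zero field in the integer solution. Formal definitions of $\mathsf e_{\rm one}$, $\mathsf e_{\rm int}$, $x$ and $\kappa$ are in §§1.1–1.2.

**Theorem 1.1.** *There are absolute constants $k_0$ and $c>0$ such that, whenever*
$$
k\ge k_0,\qquad 4^k/k^4\le\alpha\le4^k/k, \tag{1.2}
$$
*we have*
$$
\mathsf e_{\rm one}-\mathsf e_{\rm int}=\big(1+O(e^{-ck})\big)\frac{x\,\mathrm{ex}(\kappa)}{12}, \tag{1.3}
$$
$$
\mathsf e_\bullet-\mathsf e_{\rm one}\ge\frac{x\,\mathrm{ex}(\kappa)}{400}. \tag{1.4}
$$
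*In this range,*
$$
x=\frac{1+O(e^{-ck})}{\sqrt{32\pi d}},\qquad \kappa=\big(1+O(e^{-ck})\big)\frac{k-1}{2^k}\sqrt{\frac{2d}{\pi}}. \tag{1.5}
$$

The error in (1.3) is relative, however close $\kappa$ is to one. Under (1.2), the integer solution is therefore the best one-step trial if and only if $\kappa\le1$. In particular,
$$
\mathsf e_{\rm int}<\mathsf e_{\rm one}<\mathsf e_\bullet\qquad\text{for all }\alpha_{\rm Ga}<\alpha\le4^k/k,
$$
and near the threshold both gaps are at least of order $x(\kappa-1)^3$. We prove no upper bound on $\mathsf e_\bullet$, so we do not show that (1.4) has the right order.

Non-integer fields have a history in physics. True energy differences are integers, so Mézard and Parisi [MP03] regard their appearance in a cavity solution as a sign that more steps are needed. For $k$-SAT and $k$-XORSAT, Montanari, Parisi and Ricci-Tersenghi [MPR04] linearized the 1RSB equations along an exponential profile of non-integer fields. They found the same stability condition as for two-step perturbations. Castellani, Krzakala and Ricci-Tersenghi [CKR05] perturbed a solution of the $\pm J$ model by a small mass of two-point surveys, and identified the involution that we use in §2.2. Our Lemma 2.2 is the form these two calculations take for NAE-SAT.

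On the rigorous side, Harangi [Har22] used numerically chosen non-integer trials to improve the standard 1RSB bound on the independence ratio of random $d$-regular graphs for $d\le19$. His paper [Har25] gives numerical two-step bounds for the maximum cut. The contribution here is to solve the nonlinear problem, to bound all one-step trials from above, and to separate their optimum from the ground state energy.

In §1.1 we define the trials, and in §1.2 we recall what is needed from [BSZ19]. In §1.3 we explain where (1.1) comes from and state the three steps of the proof.

### 1.1. Fields, surveys and trials

Write $h^\pm=\max\{\pm h,0\}$, and let $\mathrm{clip}(h)$ be the point of $[-1,1]$ nearest to $h$. A **field** $h\in[-1,1]$ charges the spin $\sigma\in\{\pm1\}$ an energy $(\sigma h)^-$. The cost of adding a clause, the **warning** that a clause sends to its first variable, and the cost of adding a variable are
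$$
\begin{gathered}
\hat\varphi(h_1,\dots,h_k)=\min_ih_i^++\min_ih_i^-,\qquad u(h_2,\dots,h_k)=\min_ih_i^--\min_ih_i^+,\\
\dot\varphi(u_1,\dots,u_n)=\min\Big\{\sum_au_a^+,\sum_au_a^-\Big\}=\frac12\Big(\sum_a|u_a|-\Big|\sum_au_a\Big|\Big).
\end{gathered} \tag{1.6}
$$

A **survey** $\rho$ is a probability measure on $[-1,1]$, and $-\rho$ is its reflection. We identify a number $h$ with the survey concentrated at $h$, and write $\mathbf 1_\rho$ for the unit mass at the survey $\rho$. If $f$ is a function of independent fields drawn from given surveys, let
$$
\langle f\rangle_z=-\frac1z\ln\int e^{-zf}\prod_id\rho_i .
$$

Let $Q$ be a law on surveys that is **symmetric**, meaning invariant under $\rho\mapsto-\rho$. Symmetry accounts for the random negations. With $\mathbb E$ denoting expectation over i.i.d. surveys from $Q$, define the one-step and two-step functionals
$$
\begin{aligned}
\mathcal E_1(y,Q)&=\mathbb E\langle\dot\varphi\rangle_y-\alpha(k-1)\,\mathbb E\langle\hat\varphi\rangle_y,\\
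\mathcal E_2(y,z,Q)&=-\frac1y\ln\mathbb Ee^{-y\langle\dot\varphi\rangle_z}+\frac{\alpha(k-1)}y\ln\mathbb Ee^{-y\langle\hat\varphi\rangle_z},
\end{aligned} \tag{1.7}
$$
for $0<y\le z$. Here $\dot\varphi$ is evaluated at $d$ warnings, each computed from its own $k-1$ fields. We set
$$
\mathsf e_{\rm one}=\sup\{\mathcal E_1(y,Q):y>0,\ Q\text{ symmetric}\}.
$$

**Proposition 1.2** (proved in §4.4)**.** *For all $0<y\le z$ and all symmetric $Q$, both $\mathcal E_1(y,Q)$ and $\mathcal E_2(y,z,Q)$ are at most $\mathsf e_\bullet$.*

A one-step trial is **homogeneous** if $Q=\mathbf 1_\mu$ for a symmetric law $\mu$ on $[-1,1]$. Its value is denoted $\mathcal E(y,\mu)$. Since numbers are surveys, $\mu$ is also a law on surveys, and $\mathcal E(y,\mu)=\mathcal E_2(y,z,\mu)$ for every $z$.

### 1.2. Integer solution and Gardner eigenvalue

We assume (1.2) throughout, except in Proposition 1.4 and §§2.1–2.2. Put
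$$
\bar\alpha=\alpha/2^{k-1},\qquad D=d/2^{k-2}=2k\bar\alpha ,
$$
so both are $2^kk^{O(1)}$. The constants $c,C>0$ are absolute and may change from line to line. We write $\varepsilon=e^{-ck}$, so that $O(\varepsilon)$ absorbs powers of $k$. Errors for measures are in the total variation norm $\|\cdot\|$, and $o(1)$ refers to $k\to\infty$. We call $y$ **admissible** if $\bar\alpha y^2=2\ln2+O(\varepsilon)$. Any such $y$ is $O(\varepsilon)$.

Given a symmetric law $\mu$ on $[-1,1]$, compute $d-1$ warnings from i.i.d. fields with law $\mu$. The **survey propagation** map sends $\mu$ to the law $\mathsf{SP}_y(\mu)$ of $\mathrm{clip}(u_1+\dots+u_{d-1})$ under the weight $e^{-y\dot\varphi}$.

**Proposition 1.3** ([BSZ19, Propositions 1.7, 1.8 and 2.7])**.** *For $\bar\alpha y^2\asymp1$, the map $\mathsf{SP}_y$ has a unique symmetric fixed point $\mu_y$ on $\{-1,0,1\}$ with $x_y:=\mu_y(0)\le k^{-2}$, and $x_y=O(\varepsilon)$. The function $\mathfrak F(y)=-y\,\mathcal E(y,\mu_y)$ is smooth, with $\mathfrak F''\asymp\bar\alpha$. The function $\mathcal E(y,\mu_y)$ is maximized at a stationary point $y_\star$, which is admissible.*

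For an integer fixed point $\mu$, let $S_i=\mathbb E[e^{-y\dot\varphi};\sum_au_a=i]$ with $d-2$ warnings, and let $\dot z=\mathbb Ee^{-y\dot\varphi}$ with $d-1$ warnings. The Gardner eigenvalue, denoted $\boldsymbol b\lambda$ in [BSZ19, §3.2], is
$$
\kappa^{(0)}+\kappa^{(1)},\qquad\text{where}\quad\kappa^{(i)}=(d-1)(k-1)\,\mu(1)^{k-2}\,\frac{e^{-iy/2}S_i}{\dot z}. \tag{1.8}
$$
We write $\kappa_y$ for its value at $\mu_y$. In Theorem 1.1, $\mathsf e_{\rm int}=\mathcal E(y_\star,\mu_{y_\star})$, $x=x_{y_\star}$ and $\kappa=\kappa_{y_\star}$. The threshold $\alpha_{\rm Ga}$ is the supremum of the densities $\alpha\le4^k/k$ with $\kappa\le1$.

The fact that one step suffices to beat the integer solution does not need large $k$.

**Proposition 1.4** (proved in §2.2)**.** *Let $k,d\ge3$ and $y>0$. Let $\mu$ be a symmetric fixed point of $\mathsf{SP}_y$ on $\{-1,0,1\}$ whose Gardner eigenvalue exceeds one. Then $\mathcal E(y,\mu')>\mathcal E(y,\mu)$ for some symmetric law $\mu'$ on $\{0,\pm\frac12,\pm1\}$.*

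### 1.3. Percolation of fractional warnings

The following heuristic explains (1.3). The sum of the integer warnings at a variable takes each value near zero with probability about $x$. Now give the field distribution a mass $mx$ on each of $(0,1)$ and $(-1,0)$. A variable then receives about $\mathrm{Poisson}(\kappa m)$ fractional warnings. If their sum is not an integer, exactly one value of the integer sum places the outgoing field in $(0,1)$.

The recursion is therefore $m\mapsto1-e^{-\kappa m}$, as for the giant component. Every Fourier mode of the fractional part obeys the same recursion. At the nonzero fixed point, the $n$-th mode contributes $x\,\mathrm{ex}(\kappa)/(2\pi^2n^2)$ to the energy, and these contributions sum to $x\,\mathrm{ex}(\kappa)/12$.

The proof consists of the next three statements.

**Proposition 1.5** (proved in §§3.2–3.3)**.** *If $\kappa>1$, there are a symmetric law $\mu'$ on $[-1,1]$ and a symmetric law $Q$ on surveys such that*
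$$
\mathcal E(y_\star,\mu')\ge\mathsf e_{\rm int}+\Big(\frac1{12}-O(\varepsilon)\Big)x\,\mathrm{ex}(\kappa),
$$
$$
\mathcal E_2(y_\star,14,Q)\ge\mathsf e_{\rm int}+\Big(\frac1{12}+\frac1{360}-O(\varepsilon)\Big)x\,\mathrm{ex}(\kappa).
$$

**Proposition 1.6** (proved in §3.4)**.** *Let $y$ be admissible, and let $\mu'$ be a symmetric fixed point of $\mathsf{SP}_y$ with $\mu'((-1,1))=O(d^{-1/2})$. Then*
$$
\mathcal E(y,\mu')\le\mathcal E(y,\mu_y)+(1+O(\varepsilon))\frac{x_y\,\mathrm{ex}(\kappa_y)}{12}.
$$

**Proposition 1.7** (proved in §4.2)**.** *The supremum defining $\mathsf e_{\rm one}$ is attained. Every maximizer is a homogeneous trial $(y,\mathbf 1_{\mu'})$ satisfying the hypotheses of Proposition 1.6.*

**Organization of paper.** Section 2 expands the tree recursion around the integer solution and proves Proposition 1.4. Section 3 evaluates the resulting Poisson model and proves Propositions 1.5 and 1.6 and Theorem 1.1. Section 4 contains the reduction to homogeneous trials and two remaining auxiliary results.

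## 2. Tree recursions near the integer solution

In this section we fix $0<y\le z$ and write $\langle\cdot\rangle=\langle\cdot\rangle_z$. We work with the two-step functional, which covers homogeneous one-step trials as well.

### 2.1. Derivative of the functional

Let $\mathbf r=(\rho_1,\dots,\rho_j)$ be a family of surveys, some of which may be replaced by arbitrary integers. Take independent $u_i\sim\rho_i$. Let $\mathsf c(\mathbf r)=\langle\dot\varphi(u_1,\dots,u_j)\rangle$, and let $\mathrm{out}(\mathbf r)$ be the law of $\mathrm{clip}(\sum u_i)$ under the weight $e^{-z\dot\varphi}$. For $|u|\le1$, (1.6) gives
$$
\dot\varphi(u_1,\dots,u_j,u)=\dot\varphi(u_1,\dots,u_j)+\dot\varphi\big(\mathrm{clip}(\textstyle\sum u_i),u\big).
$$
Hence for any survey $\rho$,
$$
\mathsf c(\mathbf r,\rho)=\mathsf c(\mathbf r)+\mathsf c(\mathrm{out}(\mathbf r),\rho). \tag{2.1}
$$
In particular, adding a survey increases $\mathsf c$ by an amount in $[0,1]$. We also have $\dot\varphi(h_1,u(h_2,\dots,h_k))=\hat\varphi(h_1,\dots,h_k)$.

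Let $\hat Q$ be the law of the survey of a warning whose $k-1$ input surveys are i.i.d. from $Q$. Let $\mathsf{SP}(Q)$ be the law of $\mathrm{out}(\mathbf r)$ when $\mathbf r\sim\hat Q^{\otimes(d-1)}$ is weighted by $e^{-y\mathsf c(\mathbf r)}$. This extends $\mathsf{SP}_y$. For signed measures $P,P'$ put
$$
\mathcal B_Q(P,P')=\int\frac{1-e^{-y\langle\hat\varphi\rangle}}y\,dP\,dP'\,dQ^{\otimes(k-2)}.
$$

**Lemma 2.1.** *Let $\Delta$ have total mass zero, and let $Q'=\mathsf{SP}(Q)$. The derivative of $\mathcal E_2(y,z,\cdot)$ at $Q$ in direction $\Delta$ is*
$$
d(k-1)\left\{\frac{\mathcal B_Q(Q',\Delta)}{1-y\mathcal B_Q(Q',Q)}-\frac{\mathcal B_Q(Q,\Delta)}{1-y\mathcal B_Q(Q,Q)}\right\}. \tag{2.2}
$$
*If instead $Q'$ is the unweighted law of $\mathrm{out}(\mathbf r)$, the derivative of $\mathcal E_1(z,\cdot)$ is*
$$
d(k-1)\int\langle\hat\varphi\rangle\,d(Q'-Q)\,d\Delta\,dQ^{\otimes(k-2)}. \tag{2.3}
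$$

*Proof.* The quantity $\mathbb Ee^{-y\langle\dot\varphi\rangle}$ is linear in each of its $d(k-1)$ input laws. Replace one of them by $P$, and use (2.1) to separate its clause from the other $d-1$ clauses. The result is the normalizing constant of $Q'$ times $\int dP-y\mathcal B_Q(Q',P)$. Taking $P=\Delta$ and $P=Q$ gives the first term of (2.2). The clause term has $k$ inputs, and $\alpha k=d$, which gives the second. The same decomposition proves (2.3). ∎

### 2.2. Linearization

A survey is **one-signed** if it is carried by $[0,1]$ or by $[-1,0]$. It is **fractional** if it is none of $0,\pm1$, and **soft** if it is neither of $\pm1$.

Let $\mathscr D$ be the space of symmetric signed measures of total mass zero on one-signed surveys. For $\Delta\in\mathscr D$, let $\Delta^\circ$ be its restriction to the fractional surveys on $[0,1]$. The measures with $\Delta^\circ=0$ are the multiples of
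$$
\Delta_0=\mathbf 1_0-\tfrac12(\mathbf 1_1+\mathbf 1_{-1}).
$$

For $\rho$ on $[0,1]$, let $\ell(\rho)=\langle h\rangle$, and let $\rho^*$ be the law of $1-h$ under the weight $e^{-zh}$. Then $\rho^{**}=\rho$ and $\ell(\rho^*)=1-\ell(\rho)$. We set $\ell(-\rho)=-\ell(\rho)$, and write $\nu^*$ for the image of a measure $\nu$ under $\rho\mapsto\rho^*$.

**Lemma 2.2.** *Let $T$ be the derivative of $\mathsf{SP}$ at a symmetric integer fixed point $\mu$. Then $T$ maps $\mathscr D$ to itself, and*
$$
e^{-y\ell/2}(T\Delta)^\circ=\kappa^{(0)}\,e^{-y\ell/2}\Delta^\circ+\kappa^{(1)}\big(e^{-y\ell/2}\Delta^\circ\big)^*. \tag{2.4}
$$

*Proof.* In the derivative, one of the $(d-1)(k-1)$ inputs has law $\Delta$ and the others are integers. A fractional input is reflected by its clause if the other $k-2$ inputs all equal its sign. This has probability $\mu(1)^{k-2}$, and otherwise the warning is $0$.

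Consider a fractional warning $\rho$ on $[0,1]$, and let $n$ be the sum of the other $d-2$ warnings. For $n=0$ the output is $\rho$, with total weight $S_0$. For $n=-1$ it is $-\rho^*$, with total weight $S_1e^{-y\ell(\rho)}$. For any other $n$ it is $\pm1$. The derivative of the normalizing constant only contributes a multiple of $\mu$. By symmetry,
$$
(T\Delta)^\circ=\kappa^{(0)}\Delta^\circ+\kappa^{(1)}e^{y/2}(e^{-y\ell}\Delta^\circ)^*.
$$
Multiply by $e^{-y\ell/2}$ and use $\ell(\rho^*)=1-\ell(\rho)$. ∎

*Proof of Proposition 1.4.* Write $\kappa$ for the eigenvalue (1.8). The elements of $\mathscr D$ carried by $\{0,\pm\frac12,\pm1\}$ form a plane. By Lemma 2.2 and its proof, $T$ acts triangularly on this plane, with $\kappa$ as a diagonal entry. Choose $\Delta\ne0$ in the plane with $T\Delta=\kappa\Delta$ and $\Delta(\frac12)\ge0$.

We have $\mu(\pm1)>0$ because $\kappa>0$, and $\mu(0)>0$ because a warning vanishes with positive probability. So $Q=\mu+\tau\Delta$ is a probability measure for small $\tau>0$, and $\mathsf{SP}(Q)-Q=\tau(\kappa-1)\Delta+O(\tau^2)$. With $\hat Z=1-y\mathcal B_\mu(\mu,\mu)>0$, formula (2.2) becomes
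$$
\frac{d}{d\tau}\mathcal E(y,\mu+\tau\Delta)=d(k-1)(\kappa-1)\tau\left\{\frac{\mathcal B_\mu(\Delta,\Delta)}{\hat Z}+\frac{y\mathcal B_\mu(\mu,\Delta)^2}{\hat Z^2}\right\}+O(\tau^2).
$$
This is positive for small $\tau>0$, since $\mathcal B_\mu(\Delta,\Delta)=2\mu(1)^{k-2}\int_0^1e^{-yt}\Delta((t,1])^2\,dt>0$. ∎

### 2.3. Local limit estimate

**Lemma 2.3.** *Let $y$ be admissible. Let $u_1,\dots,u_n\in\{0,\pm1\}$ be i.i.d. and symmetric, with $w=\mathbb P(u_1\ne0)=(1+O(\varepsilon))2^{2-k}$, and let $S$ be their sum. If $|n-d|$ and $|i|$ are at most $2k^3$, then*
$$
\frac{\mathbb E[e^{-y\dot\varphi};S=i]}{\mathbb Ee^{-y\dot\varphi}}=\frac{1+O(\varepsilon)}{\sqrt{32\pi d}}.
$$

*Proof.* Let $A=\mathbb Ee^{-yu_1^+}$ and $G=\mathbb Ee^{-y|u_1|/2}$. Since $A-G=\frac w2(1-e^{-y/2})^2$,
$$
(G/A)^n=\exp\{-(1+O(\varepsilon))Dy^2/8\}=(1+O(\varepsilon))2^{-k/2}.
$$
The identity $e^{-y\min\{p,q\}}=e^{-yp}+e^{-yq}-e^{-y\max\{p,q\}}$ places the denominator between $2A^n-G^n$ and $2A^n$.

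The numerator is $e^{y|i|/2}G^n\,\tilde{\mathbb P}(S=i)$, where under $\tilde{\mathbb P}$ the parameter $w$ is replaced by $\tilde w=we^{-y/2}/G$. Fourier inversion gives
$$
\tilde{\mathbb P}(S=i)=\frac1{2\pi}\int_{-\pi}^\pi\cos(it)\big(1-\tilde w(1-\cos t)\big)^n\,dt=\frac{1+O(\varepsilon)}{\sqrt{2\pi D}},
$$
because the range $|t|>D^{-2/5}$ contributes at most $e^{-cD^{1/5}}$. Combine these estimates and use $2^kD=4d$. ∎

Applying the lemma to $\mu_y$ and (1.8) gives $x_y=(1+O(\varepsilon))(32\pi d)^{-1/2}$ and
$$
\kappa_y=(1+O(\varepsilon))\,2(k-1)Dx_y. \tag{2.5}
$$
This proves (1.5) for every admissible $y$. In particular $1/k\le\kappa_y\le k$.

### 2.4. Poisson approximation

From here through §3.4 we fix an admissible $y$ and write $\mu,x,\kappa$ for $\mu_y,x_y,\kappa_y$.

Let $\nu$ be a positive measure on the fractional surveys on $[0,1]$, with $\|\nu\|\le k$. Let $\Pi_\nu$ be a Poisson process of intensity $\kappa\nu$ in which each point is reflected independently with probability $1/2$. Define
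$$
\mathsf P(\nu)=\mathbb E\sum_{n\in\mathbb Z}\big(\mathbf 1_{\mathrm{out}(n,\Pi_\nu)}-\mathbf 1_{\mathrm{clip}(n)}\big). \tag{2.6}
$$
The summands vanish once $|n|$ exceeds the number of points. The measure $\mathsf P(\nu)$ is symmetric and has mass zero, so it is determined by its soft part. That part is $\mathbb E\Sigma(\Pi_\nu)-\mathbf 1_0$, where $\Sigma(\mathbf r)$ denotes the soft part of $\sum_n\mathbf 1_{\mathrm{out}(n,\mathbf r)}$. If $\mathbf r$ consists of $j$ surveys, then $\|\Sigma(\mathbf r)\|\le2j+1$.

Adding one of $0,\pm1$ to $\mathbf r$ only shifts $n$, so it leaves $\Sigma(\mathbf r)$ unchanged. Let $\Psi$ be any function of families with this invariance and at most linear growth, and let $\Delta\in\mathscr D$ have $\Delta^\circ=\nu$. Since $\Delta$ has mass zero, the usual formula for the derivative of a Poisson expectation reads
$$
\frac d{d\tau}\mathbb E\Psi(\Pi_{\tau\nu})=\frac\kappa2\int\mathbb E\Psi(\Pi_{\tau\nu},\rho)\,\Delta(d\rho). \tag{2.7}
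$$

Split $\mathsf P(\nu)=\mathsf L\nu+\mathsf N(\nu)$, where the linear part is
$$
\mathsf L\nu=\frac\kappa2\int\big(\mathbf 1_\rho+\mathbf 1_{-\rho}+\mathbf 1_{\rho^*}+\mathbf 1_{-\rho^*}-2\cdot\mathbf 1_0-\mathbf 1_1-\mathbf 1_{-1}\big)\,\nu(d\rho).
$$
The bound on $\Sigma$ shows that the second derivative of $\mathsf P$ has norm at most $k^{C}$. Hence
$$
\mathsf N(0)=0,\qquad\|\mathsf N(\nu)-\mathsf N(\nu')\|\le k^{C}(\|\nu\|+\|\nu'\|)\|\nu-\nu'\|. \tag{2.8}
$$
Finally let $\mathcal K(P,P')=\iint\mathsf c(\rho,\rho')\,P(d\rho)\,P'(d\rho')$, so that $|\mathcal K(P,P')|\le\|P\|\|P'\|$.

**Proposition 2.4.** *Let $\Delta\in\mathscr D$ satisfy $\|\Delta\|\le k$ and $\mu+x\Delta\ge0$. For $0\le\tau\le1$ put*
$$
\nu=\Delta^\circ,\qquad Q_\tau=\mu+\tau x\Delta,\qquad R_\tau=\frac{\mathsf{SP}(Q_\tau)-Q_\tau}x .
$$
*Then, uniformly in $z\ge y$,*
$$
T\Delta=\mathsf L\nu+O(\varepsilon\|\Delta\|), \tag{2.9}
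$$
$$
R_\tau=\tau(T\Delta-\Delta)+\mathsf N(\tau\nu)+O(\varepsilon\|\Delta\|^2), \tag{2.10}
$$
$$
\mathcal E_2(y,z,Q_1)-\mathcal E(y,\mu)=\frac{\kappa x}2\int_0^1\Big\{\mathcal K(R_\tau,\Delta)+O\big(\varepsilon\|R_\tau\|\|\Delta\|\big)\Big\}d\tau. \tag{2.11}
$$

*Proof.* In this proof, primes on functions of $\tau$ denote derivatives.

*Clause step.* Draw $k-2$ surveys from $Q_\tau$. They all equal $1$ with probability $(1+O(\varepsilon))2^{2-k}$, and the same holds for $-1$. Outside these two events and a further event of probability $O(\varepsilon2^{-k})$, one of them is carried by $[0,1]$ and one, possibly the same, by $[-1,0]$. In that case the warning and the clause cost vanish, whatever the remaining inputs are.

For a one-signed remaining input $\rho$, one of the two main events gives the warning $-\rho$ and the other gives $0$. Since $\Delta$ is symmetric with mass zero, (2.5) yields
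$$
(d-1)\hat Q_\tau'=\frac\kappa2\Delta+O(\varepsilon\|\Delta\|),\qquad(d-1)\hat Q_\tau''=O(\varepsilon\|\Delta\|^2). \tag{2.12}
$$
For the second estimate, the same reasoning with $k-3$ surveys gives the bound $Ck^2Dx^2\|\Delta\|^2$.

*Variable step.* Write the soft part of $\mathsf{SP}(Q_\tau)$ as $U/Z$, where $Z$ is the normalizing constant. Both $U$ and $Z$ are $(d-1)$-linear in $\hat Q_\tau$. Let $U[\mathbf r]$ and $Z[\mathbf r]$ be their values when $j\le2$ of the warnings are fixed to be the surveys $\mathbf r$. We claim that
$$
\frac{Z[\mathbf r]}Z=1+O(\varepsilon),\qquad\frac{U[\mathbf r]}{xZ}=\mathbb E\Sigma(\Pi_{\tau\nu},\mathbf r)+O(\varepsilon). \tag{2.13}
$$
The first estimate follows from (2.1) and $y=O(\varepsilon)$.

For the second, let $\Pi$ be the family of fractional warnings among the other $d-1-j$, and let $J$ be its size. By integrating (2.12), the law of $\Pi$ is within $O(\varepsilon)$ of that of $\Pi_{\tau\nu}$, and $J$ is binomial with mean at most $k^2$. Given $\Pi$, the integer warnings are i.i.d. with a law as in Lemma 2.3. The total cost differs from their cost by at most $J+2$. Consequently the conditional mean of the weight is $e^{O(y(J+1))}Z_\circ$, where $Z_\circ$ is the mean weight of $d-1$ such integer warnings.

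A Chernoff bound shows that the event $J>k^3$ contributes at most $e^{-k^2}Z_\circ$ to the total weight. This is negligible even after division by $x$, and it follows that $Z=(1+O(\varepsilon))Z_\circ$. When $J\le k^3$, the output is $\mathrm{out}(n,\Pi,\mathbf r)$, where $n$ is the sum of the integer warnings. It can be soft only if $|n|\le J+2$. By Lemma 2.3, each such $n$ carries weight $(1+O(\varepsilon))xZ$. This proves (2.13).

*Differentiation.* The derivatives of $\hat Q_\tau$ have mass zero. Thus (2.12), (2.13) and (2.7) give, for $j=1,2$,
$$
\frac{Z^{(j)}}Z=O(\varepsilon\|\Delta\|^j),\qquad\frac{U^{(j)}}{xZ}=\frac{d^j}{d\tau^j}\mathbb E\Sigma(\Pi_{\tau\nu})+O(\varepsilon\|\Delta\|^j).
$$
By the quotient rule, the $j$-th derivatives of $\mathsf{SP}(Q_\tau)/x$ and $\mathsf P(\tau\nu)$ differ by $O(\varepsilon\|\Delta\|^j)$ on soft surveys. The same holds at $\pm1$, since both derivatives are symmetric with mass zero. The case $j=1$, $\tau=0$ is (2.9). Taylor's formula and the case $j=2$ give (2.10).

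*Energy.* The clause step also shows that $|\mathcal B_{Q_\tau}(P,P')|\le2^{3-k}\|P\|\|P'\|$. On its two main events, the clause costs with remaining inputs $\rho_1,\rho_2$ are $\langle\min\{h_1^+,h_2^+\}\rangle$ and $\langle\min\{h_1^-,h_2^-\}\rangle$. If $\rho_2$ is one-signed, one of these is zero and the other is $\mathsf c(\rho_1,-\rho_2)$. Therefore
$$
\mathcal B_{Q_\tau}(P,\Delta)=2^{2-k}\big\{\mathcal K(P,\Delta)+O(\varepsilon\|P\|\|\Delta\|)\big\}.
$$
Apply (2.2) in direction $x\Delta$. Its denominators are $1+O(\varepsilon)$ and differ by $O(y2^{-k}x\|R_\tau\|)$. The derivative of the energy is thus
$$
(k-1)Dx^2\big\{\mathcal K(R_\tau,\Delta)+O(\varepsilon\|R_\tau\|\|\Delta\|)\big\},
$$
and (2.11) follows from (2.5). ∎

Lemma 2.2 and (2.9) imply in particular that
$$
T\Delta_0=\lambda_0\Delta_0\qquad\text{with }\lambda_0=O(\varepsilon). \tag{2.14}
$$

## 3. Fractional trials and the giant component

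We begin with some facts about (1.1). For $\kappa>1$ we have $\kappa=-s^{-1}\ln(1-s)$, which lies between $1+s/2$ and $1/(1-s)$. Let
$$
\chi(\xi)=\frac\xi2(1+e^{-\xi})-1+e^{-\xi},
$$
so that $\chi(0)=\chi'(0)=0$ and $\chi''(\xi)=\xi e^{-\xi}/2$. Then
$$
\frac s2\le\kappa-1\le\kappa s,\qquad\mathrm{ex}(\kappa)=\chi(\kappa s)\ge cs^3,\qquad\mathrm{ex}'(\kappa)=\frac{s^2}2. \tag{3.1}
$$
For the last identity, note that $\mathrm{ex}(\kappa)$ is the value of $\kappa t-\kappa t^2/2-1+e^{-\kappa t}$ at its stationary point $t=s$.

### 3.1. Fourier decomposition

For a measure $\nu$ carried by the numbers $\theta\in(0,1)$, put
$$
\xi_n(\nu)=\kappa\int g_n\,d\nu,\qquad g_0=1,\qquad g_n(\theta)=1-\cos2\pi n\theta\quad(n\ge1).
$$

**Lemma 3.1.** *For two such measures,*
$$
\mathcal K(\mathsf P(\nu),\mathsf P(\nu'))=\sum_{n\ge1}\frac{(1-e^{-\xi_n(\nu)})(1-e^{-\xi_n(\nu')})}{\pi^2n^2}.
$$

*Proof.* For symmetric measures on numbers, $\mathcal K(P,P')=2\int_0^1P((t,1])P'((t,1])\,dt$. Let $S$ be the sum of the points of $\Pi_\nu$, with fractional part $\{S\}$. Since $\mathbb ES=0$, (2.6) gives
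$$
\mathsf P(\nu)((t,1])=\mathbb E\lfloor S\rfloor+\mathbb P(\{S\}>t)=\mathbb P(\{S\}>t)-\mathbb E\{S\}.
$$
This function of $t$ has mean zero. For $n\ne0$ its integral against $e^{2\pi\mathrm int}$ is
$$
\frac{\mathbb Ee^{2\pi\mathrm inS}-1}{2\pi\mathrm in}=\frac{e^{-\xi_{|n|}(\nu)}-1}{2\pi\mathrm in}.
$$
Parseval's identity completes the proof. ∎

### 3.2. Explicit one-step trial

Suppose $\kappa>1$. Let $(\rho_\theta)_{0<\theta<1}$ be a continuous family of surveys on $[0,1]$ with $\ell(\rho_\theta)=\theta$ and $\rho_\theta^*=\rho_{1-\theta}$. Let $\bar\nu$ be the image of the measure $s\,d\theta$ under $\theta\mapsto\rho_\theta$, and put
$$
\bar\Delta=\frac{\mathsf L\bar\nu}\kappa,\qquad H(\tau)=\frac\kappa2\mathcal K(\mathsf P(\tau\bar\nu),\bar\Delta),\qquad\mathcal G=\int_0^1H(\tau)\,d\tau-\frac{H'(0)}{2\kappa}.
$$
Since $\bar\nu^*=\bar\nu$, we have $\bar\Delta^\circ=\bar\nu$. Also $\bar\Delta(0)=-s$ and $\|\bar\Delta\|=4s$.

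**Lemma 3.2.** *There is a symmetric law $Q$, carried by $0$, $\pm1$ and the surveys $\pm\rho_\theta$, such that*
$$
\mathcal E_2(y,z,Q)=\mathcal E(y,\mu)+x\big\{\mathcal G+O(\varepsilon\,\mathrm{ex}(\kappa))\big\}.
$$

*Proof.* We first replace $\bar\Delta$ by an exact eigenvector. Define $\Delta_1\in\mathscr D$ by $\Delta_1^\circ=e^{y\ell/2}\bar\nu$ and $\Delta_1(0)=-s$. Then $\Delta_1=\bar\Delta+O(\varepsilon s)$. By Lemma 2.2, $T\Delta_1-\kappa\Delta_1=\zeta\Delta_0$ for some $\zeta$, and (2.9) gives $\zeta=O(\varepsilon s)$. By (2.14), the measure $\Delta_1+\zeta\Delta_0/(\kappa-\lambda_0)$ is an eigenvector with eigenvalue $\kappa$.

Multiply it by a factor $1-O(\varepsilon)$ so that its mass at $0$ is at least $-1$. The result $\Delta$ satisfies
$$
T\Delta=\kappa\Delta,\qquad\Delta=\bar\Delta+O(\varepsilon s),\qquad Q:=\mu+x\Delta\ge0.
$$
From (2.10), (2.8) and $\kappa-1\le ks$ we get
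$$
R_\tau=\tau(\kappa-1)\bar\Delta+\mathsf N(\tau\bar\nu)+O(\varepsilon s^2)=\mathsf P(\tau\bar\nu)-\tau\bar\Delta+O(\varepsilon s^2).
$$
The first expression shows that $\|R_\tau\|\le k^Cs^2$. Insert the second in (2.11), and note that $H'(0)=\frac{\kappa^2}2\mathcal K(\bar\Delta,\bar\Delta)$. The error is $O(\varepsilon xs^3)$, which is $O(\varepsilon x\,\mathrm{ex}(\kappa))$ by (3.1). ∎

*Proof of the first bound in Proposition 1.5.* Take $y=y_\star$ and $\rho_\theta=\theta$, and write $H_1,\mathcal G_1$ for the quantities above. If $\Pi_{\bar\nu}$ is nonempty, which has probability $s$, its sum is uniform modulo one. Hence $\mathsf P(\bar\nu)=\bar\Delta$. Since $\xi_n(\tau\bar\nu)=\tau\kappa s$ for all $n$, Lemma 3.1 gives
$$
H_1(\tau)=\frac{\kappa s}{12}(1-e^{-\tau\kappa s}),\qquad\mathcal G_1=\frac{\kappa s-s}{12}-\frac{\kappa s^2}{24}=\frac{\mathrm{ex}(\kappa)}{12}.
$$
The law given by Lemma 3.2 is carried by numbers, so it is the required $\mu'$. ∎

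### 3.3. Explicit two-step trial

Now let $\rho_\theta$ be the unique survey on $\{0,1\}$ with $\ell(\rho_\theta)=\theta$. Its mass at $1$ is $(1-e^{-z\theta})/(1-e^{-z})$, and uniqueness gives $\rho_\theta^*=\rho_{1-\theta}$. Write $H_2,\mathcal G_2$ for the corresponding quantities. The map $\ell$ sends this family to the one used in §3.2.

To compare the two, for a family $\mathbf r$ of one-signed surveys put
$$
\Gamma(\mathbf r)=\sum_{n\in\mathbb Z}\big\{\mathsf c(n,\ell(\mathbf r))-\mathsf c(n,\mathbf r)\big\}.
$$
A summand vanishes if $n+\sum u_i$ is almost surely nonnegative or almost surely nonpositive. So the sum is finite, and $\Gamma$ vanishes on families of size at most one. It is also unchanged by adding one of $0,\pm1$. Let $\Gamma_j$ be its mean over $j$ independent surveys $\pm\rho_\theta$, with uniform signs and uniform $\theta$.

**Lemma 3.3.** *With $\Gamma_\infty=\pi^2/(6z^2)$, we have $\Gamma_j\le\Gamma_\infty$ for all $j\ge1$, and $\Gamma_2\ge(1-3.1/z)\Gamma_\infty$.*

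*Proof.* Let $L_\pm=n^\pm+\sum_i\ell(\rho_i)^\pm$, so that $\mathsf c(n,\ell(\mathbf r))=\min\{L_+,L_-\}$. By (1.6) and independence,
$$
\max\{e^{-zL_+},e^{-zL_-}\}\le e^{-z\mathsf c(n,\mathbf r)}\le e^{-zL_+}+e^{-zL_-}.
$$
Each summand of $\Gamma$ therefore lies between $0$ and $z^{-1}\ln(1+e^{-z|L_+-L_-|})$. Since $L_+-L_-=n+\sum_i\ell(\rho_i)$ is uniform modulo one,
$$
\Gamma_j\le\frac1z\int_{\mathbb R}\ln(1+e^{-z|v|})\,dv=\Gamma_\infty.
$$

For $j=2$ and opposite signs, keep the summand $n=0$. For $\theta\le\theta'$ it equals
$$
\theta+\frac1z\ln\left(1-\frac{(1-e^{-z\theta})(1-e^{-z\theta'})}{1-e^{-z}}\right)=\frac1z\ln\left(1+e^{-z(\theta'-\theta)}\frac{(1-e^{-z\theta})(1-e^{-z(1-\theta')})}{1-e^{-z}}\right).
$$
For two positive signs, keep the summand $n=-1$. By (2.1) and $\mathrm{out}(-1,\rho_{\theta'})=-\rho_{1-\theta'}$, it has the same distribution. The case of two negative signs is symmetric.

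Drop the denominator $1-e^{-z}$ in the last expression, use $\ln(1+pq)\ge p\ln(1+q)$ for $p\in[0,1]$, and set $v=\theta'-\theta$. This gives
$$
\begin{aligned}
\Gamma_2&\ge\frac2z\int_0^1\ln(1+e^{-zv})\int_0^{1-v}\big(1-e^{-z\theta}-e^{-z(1-v-\theta)}\big)\,d\theta\,dv\\
&\ge\frac2z\int_0^\infty\Big(1-v-\frac2z\Big)\ln(1+e^{-zv})\,dv=\Gamma_\infty\left(1-\frac1z\Big(2+\frac9{\pi^2}\sum_{n\ge1}n^{-3}\Big)\right).
\end{aligned}
$$
The inner bracket equals $3.096\ldots$ ∎

*Proof of the second bound in Proposition 1.5.* Take $y=y_\star$. By (2.6) and (2.1), with $\Pi=\Pi_{\tau\bar\nu}$,
$$
H_2(\tau)=\frac\kappa2\int\mathbb E\sum_n\big\{\mathsf c(n,\Pi,\rho)-\mathsf c(n,\Pi)-\mathsf c(n,\rho)\big\}\,\bar\Delta(d\rho).
$$
The function $H_1$ is given by the same formula with $\ell$ applied to every survey. Subtract, and use that $\Gamma(\rho)=0$ and $\bar\Delta$ has mass zero. By (2.7),
$$
H_1(\tau)-H_2(\tau)=\frac\kappa2\int\mathbb E\Gamma(\Pi,\rho)\,\bar\Delta(d\rho)=\frac d{d\tau}\mathbb E\Gamma(\Pi_{\tau\bar\nu}).
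$$
Let $p_j$ be the $\mathrm{Poisson}(\kappa s)$ probabilities. The second derivative of $\mathbb E\Gamma(\Pi_{\tau\bar\nu})$ at zero is $(\kappa s)^2\Gamma_2$. Also $\sum_{j\ge2}p_j=s-\kappa s(1-s)=\kappa s^2/2-\mathrm{ex}(\kappa)$. Therefore
$$
\mathcal G_2-\mathcal G_1=\frac{\kappa s^2}2\Gamma_2-\sum_{j\ge2}p_j\Gamma_j=\mathrm{ex}(\kappa)\,\Gamma_2-\sum_{j\ge3}p_j(\Gamma_j-\Gamma_2).
$$

We have $\mathbb P(\mathrm{Poisson}(\xi)\ge3)\le2\chi(\xi)$, since the two sides vanish at zero and their derivatives satisfy $\xi^2e^{-\xi}/2\le1-(1+\xi)e^{-\xi}$. Thus $\sum_{j\ge3}p_j\le2\,\mathrm{ex}(\kappa)$. By Lemma 3.3,
$$
\mathcal G_2-\mathcal G_1\ge(3\Gamma_2-2\Gamma_\infty)\,\mathrm{ex}(\kappa)\ge\frac{\pi^2}{6z^2}\Big(1-\frac{9.3}z\Big)\mathrm{ex}(\kappa).
$$
At $z=14$ the coefficient is $0.00281\ldots>1/360$. Now apply Lemma 3.2. ∎

### 3.4. Upper bound at fixed points

*Proof of Proposition 1.6.* Write $\mu'=\mu+x\Delta$, so that $\|\Delta\|=O(1)$. Put $\nu=\Delta^\circ$ and $\xi_n=\xi_n(\nu)$, and note that $\xi_n\le2\xi_0\le k^2$. Since $\mu'$ is a fixed point, $R_1=0$ in Proposition 2.4. Hence
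$$
T\Delta-\Delta=-\mathsf N(\nu)+O(\varepsilon\|\Delta\|^2),\qquad\Delta=\mathsf P(\nu)+O(\varepsilon\|\Delta\|). \tag{3.2}
$$
The second relation implies $\|\Delta\|\le k^C\xi_0$. If $\xi_0=0$, then $\mu'=\mu$ and we are done. Assume $\xi_0>0$.

*Bound on the modes.* Since $g_n(\theta)=g_n(1-\theta)$, the integral of $g_n$ against $(\mathsf L\nu)^\circ$ is $\xi_n$. The measure $\mathsf P(\nu)^\circ$ is the law of $\{S\}$ from Lemma 3.1, restricted to $(0,1)$. The integral of $g_n$ against it equals $1-e^{-\xi_n}$ for $n\ge1$, and is at most $1-e^{-\xi_0}$ for $n=0$.

Integrate $e^{-y\theta/2}g_n(\theta)$ over $(0,1)$ against the first relation in (3.2). Using (2.4) on the left and (2.8) on the right, we obtain
$$
(\kappa-1)\int e^{-y\theta/2}g_n\,d\nu\ge\xi_n\,\omega(\xi_n)-O(\varepsilon\xi_0^2),\qquad\omega(\xi):=1-\frac{1-e^{-\xi}}\xi .
$$
Here $\omega(\xi)\asymp\min\{\xi,1\}$. So for every $n$ with $\xi_n\ge\xi_0$, including $n=0$, the right side is at least $(1-O(\varepsilon))\xi_n\omega(\xi_n)>0$. The integral on the left lies in $[0,\xi_n/\kappa]$. It follows that $\kappa>1$, and that for these $n$,
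$$
\omega(\xi_n)\le(1+O(\varepsilon))(1-1/\kappa)=(1+O(\varepsilon))\,\omega(\kappa s).
$$
Since $\xi\omega'(\xi)/\omega(\xi)\ge c/(1+\xi)$, we conclude that
$$
\xi_n\le(1+O(\varepsilon))\,\kappa s. \tag{3.3}
$$
The remaining modes are smaller than $\xi_0$, so (3.3) holds for all $n\ge0$.

*Energy.* By (2.10) and (3.2),
$$
R_\tau=\mathsf N(\tau\nu)-\tau\mathsf N(\nu)+O(\varepsilon\xi_0^2)=\mathsf P(\tau\nu)-\tau\mathsf P(\nu)+O(\varepsilon\xi_0^2),
$$
and $\|R_\tau\|\le k^C\xi_0^2$. Insert this and $\Delta=\mathsf P(\nu)+O(\varepsilon\xi_0)$ in (2.11), and apply Lemma 3.1. Since $\int_0^1\{1-e^{-\tau\xi}-\tau(1-e^{-\xi})\}\,d\tau=\chi(\xi)/\xi$, the result is
$$
\frac{\mathcal E(y,\mu')-\mathcal E(y,\mu)}x=\sum_{n\ge1}\frac{W(\xi_n)}{2\pi^2n^2}+O(\varepsilon\xi_0^3),\qquad W(\xi)=\kappa(1-e^{-\xi})\frac{\chi(\xi)}\xi .
$$
The formula for $\chi''$ shows that $\chi(\xi)/\xi$ increases and $\chi(\xi)/\xi^3$ decreases. So $W$ increases and $W(\xi)/\xi^3$ decreases. Moreover $W(\kappa s)=\mathrm{ex}(\kappa)$. By (3.3), every $W(\xi_n)$ is at most $(1+O(\varepsilon))\,\mathrm{ex}(\kappa)$. The error term is $O(\varepsilon\,\mathrm{ex}(\kappa))$ by (3.1) and (3.3). ∎

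### 3.5. Proof of main theorem

We again write $x$ and $\kappa$ for the values at $y_\star$. It remains to check that little is gained by moving $y$.

**Lemma 3.4** (proved in §4.3)**.** *For admissible $y$, we have $\mathcal E(y,\mu_y)\le\mathsf e_{\rm int}-2^{k/3}x(\kappa_y-\kappa)^2$.*

*Proof of Theorem 1.1.* The estimates (1.5) were proved in §2.3. Take a maximizer $(y,\mathbf 1_{\mu'})$ from Proposition 1.7. By §2.3, $x_y=(1+O(\varepsilon))x$ and $\delta:=|\kappa_y-\kappa|=O(\varepsilon)$. Let $\eta=(\kappa-1)^+$. By (3.1),
$$
\mathrm{ex}(\kappa_y)\le\mathrm{ex}(\kappa)+4\eta^2\delta+4\delta^3 .
$$
Proposition 1.6 and Lemma 3.4 then give
$$
\frac{\mathsf e_{\rm one}-\mathsf e_{\rm int}}x\le(1+O(\varepsilon))\frac{\mathrm{ex}(\kappa)}{12}+\eta^2\delta+\delta^3-2^{k/3}\delta^2 .
$$
The last three terms sum to at most $2^{-k/3}\eta^4$, which is $O(\varepsilon\,\mathrm{ex}(\kappa))$ by (3.1). This is the upper bound in (1.3).

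If $\kappa\le1$, the remaining assertions are the inequalities $\mathsf e_{\rm int}\le\mathsf e_{\rm one}\le\mathsf e_\bullet$. If $\kappa>1$, the first bound of Proposition 1.5 completes (1.3). Its second bound and Proposition 1.2 give
$$
\mathsf e_\bullet-\mathsf e_{\rm one}\ge\Big(\frac1{360}-O(\varepsilon)\Big)x\,\mathrm{ex}(\kappa),
$$
which implies (1.4). ∎

## 4. Localization, homogeneity, and interpolation

This section proves the statements deferred above. In §§4.1–4.2 we consider a general one-step trial $(y,Q)$. We write $\mathbb E$ for expectation over the surveys, and $\mathsf E$ for expectation over the fields given the surveys. Expanding the logarithms into moments of the surveys is the device of [FL03, PT04].

### 4.1. Near-optimal one-step trials

For a survey $\rho$ and $0\le t<1$, let $F^\pm(t)=\rho(\pm h>t)$. For a tuple $\mathbf t=(t_1,\dots,t_n)$ put
$$
f^\pm(\mathbf t)=\prod_jF^\pm(t_j),\qquad r(\mathbf t)=2\,\mathbb Ef^+(\mathbf t)\in[0,1],\qquad r_2=r(0,0).
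$$
Let $\lambda(dt)=ye^{-yt}dt$ on $[0,1)$. Then $\Lambda=y^{-1}\sum_{n\ge1}\lambda^{\otimes n}/n$ is a probability measure on tuples.

For the $d$ warnings at a variable, with sum $S$, define $A_a^\pm=\mathsf Ee^{-yu_a^\pm}$ and $G_a=\mathsf Ee^{-y|u_a|/2}$. Put
$$
X=\sum_a\ln\frac{A_a^+}{A_a^-},\qquad Y=\sum_a\ln\frac{(A_a^+A_a^-)^{1/2}}{G_a},\qquad\Upsilon=\frac{\mathsf Ee^{-y\dot\varphi}}{\prod_a(A_a^+A_a^-)^{1/2}}.
$$
Let $\tilde{\mathsf E}$ be $\mathsf E$ with each warning reweighted by $e^{-y|u_a|/2}$. Then
$$
\ln\Upsilon\ge\frac{|X|}2,\qquad\Upsilon\ge2\cosh\frac X2-e^{-Y},\qquad\ln\Upsilon\ge\frac y2\,\tilde{\mathsf E}|S|-Y. \tag{4.1}
$$
The first bound uses $\dot\varphi\le\sum_au_a^\pm$. The second uses the identity for $e^{-y\min\{p,q\}}$ from Lemma 2.3. The third is Jensen's inequality applied to the last expression in (1.6).

The clause factor $\mathsf Ee^{-y\hat\varphi}$ equals $1-I^+-I^-$, where $I^\pm=\int\prod_{i=1}^kF_i^\pm\,d\lambda$. This is at most $(1-I^+)(1-I^-)$. Expanding logarithms gives
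$$
\mathbb E\ln(1-I^\pm)=-y\int(r/2)^k\,d\Lambda,\qquad\mathbb E\ln A_a^\pm=-y\int(r/2)^{k-1}\,d\Lambda.
$$
Consequently
$$
y\big(\bar\alpha-\mathcal E_1(y,Q)\big)\ge y\bar\alpha\int\psi(r)\,d\Lambda+\mathbb E\ln\Upsilon,\qquad\psi(r)=1-kr^{k-1}+(k-1)r^k. \tag{4.2}
$$
The function $\psi$ decreases from $1$ to $0$ on $[0,1]$, so both terms on the right are nonnegative.

Call a trial **good** if $\mathcal E_1(y,Q)\ge\bar\alpha-\sqrt{2\bar\alpha\ln2}$. Good trials exist. Indeed, for the homogeneous trial with fields uniform on $\{\pm1\}$, both $A_a^\pm$ and the clause factor equal $A=1-2^{1-k}(1-e^{-y})$, and $\mathsf Ee^{-y\dot\varphi}\le2A^d$. Its value is thus at least $\bar\alpha-\bar\alpha y/2-y^{-1}\ln2$, and we may take $\bar\alpha y^2=2\ln2$.

**Lemma 4.1.** *Every good trial satisfies*
$$
\bar\alpha y^2=2\ln2+o(1),\qquad r(\tfrac12)\ge1-k^{-2},\qquad d\,\mathbb E\mathsf Eu_1^2\asymp D.
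$$
*With probability $1-o(1)$ we have $X=o(1)$ and $Y\ge ck$. If also $r_2\le1/2$, then $y$ is admissible.*

*Proof.* By (4.2),
$$
y\bar\alpha\int\psi(r)\,d\Lambda+\mathbb E\ln\Upsilon\le y\sqrt{2\bar\alpha\ln2}. \tag{4.3}
$$
We will twice use the following fact. A sum of independent symmetric variables bounded by one, with variance $V\ge1$, has fourth moment at most $4V^2$. By Hölder's inequality its mean absolute value is at least $\sqrt V/2$.

*Upper bound on $y$.* Since $\psi(1-k^{-2})\ge ck^{-2}$, (4.3) implies
$$
\Lambda(r<1-k^{-2})=O(\varepsilon). \tag{4.4}
$$
The variable $X/y$ is a sum of the kind just described, with variance
$$
V=2d\iint\Big\{\big(\mathbb Ef^+(\mathbf t)f^+(\mathbf t')\big)^{k-1}-\big(\mathbb Ef^+(\mathbf t)f^-(\mathbf t')\big)^{k-1}\Big\}\,\Lambda(d\mathbf t)\Lambda(d\mathbf t').
$$
By (4.1) and (4.3), $V\le C\bar\alpha$.

Let $p=2\,\mathbb EF^+(0)F^-(0)\le1/2$, so that $2\,\mathbb Ef^+(\mathbf t)f^-(\mathbf t')\le p$. Apply the inequality $gg'\ge g+g'-1$, valid on $[0,1]^2$, to the values of $f^++f^-$ at $\mathbf t$ and $\mathbf t'$. This gives
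$$
2\,\mathbb Ef^+(\mathbf t)f^+(\mathbf t')\ge r(\mathbf t)+r(\mathbf t')-1-p.
$$
With (4.4), it follows that $V\ge k\bar\alpha\{(1-p-2k^{-2})^{k-1}-2^{2-k}\}$. Since $r_2\le1-p$, we conclude that
$$
r_2^{k-1}\le C/k. \tag{4.5}
$$
For $q=r^{k-1}$ we have $1-\psi(r)\le q(1+\ln(1/q))$, so $\psi(r_2)=1-o(1)$. Every tuple of length at least two has $r(\mathbf t)\le r_2$. Keeping only these tuples in (4.3) gives
$$
\psi(r_2)\,\bar\alpha\,(y-1+e^{-y})+\mathbb E\ln\Upsilon\le y\sqrt{2\bar\alpha\ln2}. \tag{4.6}
$$
Hence $y\le C\bar\alpha^{-1/2}$.

*Variance of the warnings.* On tuples of length one, $\Lambda$ now has density at least $1/2$. So (4.4) and monotonicity give $r(\frac12)\ge1-k^{-2}$. A warning therefore has absolute value above $1/2$ with probability at least $2^{1-k}$. It is nonzero with probability at most $2^{2-k}$. This proves $d\,\mathbb E\mathsf Eu_1^2\asymp D$.

On the other hand, $\mathbb E(\mathsf Eu_1)^2\le2^{2-k}r_2^{k-1}$. By (4.5), the conditional variances $v_a=\mathsf Eu_a^2-(\mathsf Eu_a)^2$ thus satisfy $\mathbb E\sum_av_a\asymp D$. The $a$-th summand of $Y$ is $\frac12\ln\tilde{\mathsf E}\cosh(y(u_a-u_a')/2)$, where $u_a'$ is a conditionally independent copy of $u_a$. This is comparable to $y^2v_a$. So $\mathbb EY\asymp Dy^2$, and by Chebyshev's inequality $Y\ge cDy^2$ with probability $1-O(\varepsilon)$.

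*Lower bound on $y$.* Under $\mathbb E\tilde{\mathsf E}$ the warnings are i.i.d. and symmetric, with total variance of order $D$. The third bound in (4.1), together with (4.3), gives
$$
cy\sqrt D-CDy^2\le y\sqrt{D/k}.
$$
Hence $Dy^2\ge c$. The first two bounds in (4.1) then give $\mathbb E\ln\Upsilon\ge c$, so (4.3) yields $\bar\alpha y^2\ge c$. Consequently $Y\ge ck$ with probability $1-O(\varepsilon)$.

*Conclusion.* Using the first two bounds in (4.1) once more,
$$
\mathbb E\ln\Upsilon\ge\ln2+\mathbb E\ln\cosh(X/2)-O(\varepsilon).
$$
Substitution in (4.6) gives
$$
\Big(y\sqrt{\bar\alpha/2}-\sqrt{\ln2}\Big)^2+\mathbb E\ln\cosh\frac X2\le C\big(1-\psi(r_2)\big)+O(\varepsilon).
$$
The right side is $o(1)$, and it is $O(\varepsilon)$ if $r_2\le1/2$. ∎

### 4.2. Homogeneity of maximizers

*Proof of Proposition 1.7.* By Lemma 4.1, the values of $y$ in good trials lie in a compact subinterval of $(0,\infty)$. The symmetric laws $Q$ form a weakly compact set, and $\mathcal E_1$ is continuous because the functions (1.6) are. So the supremum is attained. Let $(y,Q)$ be a maximizer. It is good.

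*Stationarity.* Let $Q'$ be as in (2.3), with $z=y$. The derivative in direction $Q'-Q$ is at most zero. Expand
$$
y\langle\hat\varphi\rangle_y=\sum_{n\ge1}\frac{(I^++I^-)^n}n .
$$
This expresses the derivative as a sum, with positive coefficients, of the nonnegative integrals $\int(m'-m)^2m^{k-2}\,d\lambda^{\otimes n}$. Here $m$ and $m'$ are the means of a product $\prod_{j\le n}F^{\pm}(t_j)$ under $Q$ and $Q'$, for some choice of signs. All these integrals must therefore vanish.

Take $n=1,2$ with positive signs, and use right-continuity in the $t_j$. We find that for each $t\in[0,1)$, either $F^+(t)=0$ almost surely under $Q$, or $F^+(t)$ has the same first two moments under $Q$ and $Q'$.

Under $Q'$ we have $F^+(t)=U/Z$, where
$$
U=\mathsf E[e^{-y\dot\varphi};\,u_1+\dots+u_{d-1}>t],\qquad Z=\mathsf Ee^{-y\dot\varphi}
$$
are computed with $d-1$ warnings. Since $U\le\prod_{a<d}A_a^-$, we have $U/Z\le(1+O(y))e^{-X/2}/\Upsilon$. By Lemma 4.1 and (4.1), this is at most $\frac12+o(1)$ with probability $1-o(1)$. Hence $\mathbb EF^+(t)^2\le\frac14+o(1)$ under $Q$, uniformly in $t$.

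*Contraction.* Let $\sigma^2=\sup_t\operatorname{Var}_QF^+(t)$. For a warning survey $\hat\rho$, each tail $\hat\rho(\pm u>t)$ is a product of $k-1$ independent tails $F^\mp(t)$. Its variance is thus at most
$$
\hat\sigma^2:=k\big(\tfrac14+o(1)\big)^{k-2}\sigma^2=e^{o(k)}4^{-k}\sigma^2 .
$$
The same bound holds for $\hat\rho(\pm u\ge t)$ with $t>0$, by taking limits. If a function $g$ on $[-1,1]$ has total variation $\mathrm{TV}(g)$, integration by parts and Minkowski's inequality give
$$
\operatorname{Var}\int g\,d\hat\rho\le\mathrm{TV}(g)^2\hat\sigma^2. \tag{4.7}
$$
In particular, since $d\le4^k$, the variances of $A_a^\pm$ and $G_a$ are at most $y^2\hat\sigma^2=o(1/d)$.

Let $A=\mathbb EA_a^\pm$. By Lemma 4.1, $A-\mathbb EG_a=\frac12\mathbb E\mathsf E(1-e^{-y|u_a|/2})^2\ge ck/d$. For products over $2\le a\le d-1$, we conclude that
$$
\mathbb E\prod_a(A_a^\pm)^2\le CA^{2d},\qquad\mathbb E\prod_aG_a^2=O(\varepsilon A^{2d}). \tag{4.8}
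$$

Now condition on all warning surveys but the first, so that $U=\int g\,d\hat\rho_1$ for a function $g$. Fix the other warnings, with cost $\varphi'$ and sum $S'$. As a function of $u_1$, the integrand of $U$ then has variation at most $e^{-y\varphi'}(y+\mathbf 1\{|S'|\le2\})$. Averaging and using (1.6),
$$
\mathrm{TV}(g)\le y\prod_aA_a^++y\prod_aA_a^-+e^y\prod_aG_a .
$$
The same bound holds for $Z$. By the Efron–Stein inequality, (4.7) and (4.8),
$$
\operatorname{Var}U+\operatorname{Var}Z=O(d\,\varepsilon A^{2d}\hat\sigma^2)=O(\varepsilon A^{2d}\sigma^2).
$$
Since $0\le U\le Z$ and $\mathbb EZ\ge A^{d-1}$,
$$
\left|\frac UZ-\frac{\mathbb EU}{\mathbb EZ}\right|\le\frac{|U-\mathbb EU|+|Z-\mathbb EZ|}{A^{d-1}}.
$$
So $\operatorname{Var}(U/Z)=O(\varepsilon\sigma^2)$. Stationarity now gives $\sigma^2=O(\varepsilon\sigma^2)$, and hence $\sigma=0$.

Thus $Q=\mathbf 1_{\mu'}$ for a symmetric law $\mu'$. In particular $r_2\le1/2$, so $y$ is admissible by Lemma 4.1.

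*Fixed point equation.* Let $t_0\ge1/2$ be the right end of the support of $\mu'$. By stationarity, $\mu'$ and $\mathsf{SP}_y(\mu')$ give the same mass to $(t,1]$ for $0\le t<t_0$. It suffices to show that $t_0=1$.

Suppose $t_0<1$. Two warnings can sum to more than $t_0$, so $\mathsf{SP}_y(\mu')$ charges $(t_0,1]$. Hence $\mu'$ has atoms at $\pm t_0$. Move a mass $\tau$ from each of them to $\pm1$. The clause cost changes only if all $k$ inputs have moved, which has probability $O(\tau^k)$. The variable cost is nondecreasing in each $|u_a|$, and it increases by a fixed amount with probability of order $\tau^{k-1}$. So the value increases for small $\tau$, a contradiction.

*Mass of the soft fields.* Now $A_a^\pm=A$ and $G_a=G$ are deterministic. With $S'$ the sum of $d-1$ warnings, the fixed point equation gives
$$
\mu'((-1,1))\le e^{y/2}(G/A)^{d-1}\,\tilde{\mathsf E}\,\mathbf 1\{|S'|<1\}. \tag{4.9}
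$$
This is $O(\varepsilon)$, since $(G/A)^d=e^{-Y}$. A warning therefore has absolute value one with probability $(1+O(\varepsilon))2^{2-k}$. The formula for $A-G$ then gives $(G/A)^{d-1}=O(2^{-k/2})$.

Finally, condition on all the $|u_a|$ and on the signs of those less than one. Except with probability $e^{-cD}$, what remains of $S'$ is a sum of at least $D/2$ fair signs. So the last factor in (4.9) is $O(D^{-1/2})$, and $\mu'((-1,1))=O(d^{-1/2})$. ∎

### 4.3. Dependence on the Parisi parameter

*Proof of Lemma 3.4.* The derivative of $\mathcal E(y,\mu_y)$ is $(\mathfrak F-y\mathfrak F')/y^2$. The numerator vanishes at $y_\star$ and has derivative $-y\mathfrak F''$. By Proposition 1.3,
$$
\mathcal E(y,\mu_y)\le\mathsf e_{\rm int}-c\,\bar\alpha^{3/2}(y-y_\star)^2. \tag{4.10}
$$

A crude Lipschitz bound on $\kappa_y$ will suffice. Consider $S_0$, $S_1$, $\dot z$ and the numerator of $[\mathsf{SP}_y(\mu_y)](0)$ as functions of $y$ and $w=2^{2-k}(1-x_y)^{k-1}$. Each is the expectation of $e^{-y\dot\varphi}$ on an event, and each is at least $e^{-2D}$. The number $M$ of nonzero warnings satisfies $\mathbb Ee^M\le e^{2D}$. By Jensen's inequality, its mean under each of the four associated weighted laws is at most $4D$.

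The logarithmic derivatives of the four quantities, with respect to $y$ and $\ln w$, are therefore $O(D)$. The implicit function theorem and (2.14) give $dx_y/dy=O(Dx)$. Hence $d(\ln w)/dy=O(kDx)=O(k)$, and (1.8) yields $d(\ln\kappa_y)/dy=O(kD)$.

Thus $|\kappa_y-\kappa|\le k^C\bar\alpha|y-y_\star|$. The loss in (4.10) is then at least $k^{-C}\bar\alpha^{-1/2}(\kappa_y-\kappa)^2$. The claim follows since $\bar\alpha^{-1/2}/x=2^{k/2}k^{O(1)}$. ∎

### 4.4. Interpolation with real fields

We use the following bound, stated in [BSZ19, Proposition 4.2] and proved in [SSZ16]. Let $Z_N(\beta)$ be the partition function at inverse temperature $\beta$. Give each input an independent random law on $\{\pm1\}$ in two stages. First draw a distribution over such laws (expectation $\mathbb E$), and then draw the law from it (expectation $\mathsf E$). Assume the first stage is invariant under the spin flip.

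Let $\hat X$ be the mean of $\exp\{-\beta\mathbf 1\{\text{all spins are equal}\}\}$ over $k$ input spins with these laws. Let $\dot X$ be the corresponding quantity for $d$ clauses that share one spin, which is summed over, and have $d(k-1)$ other input spins. Then for $0<m_1<m_2<1$,
$$
\limsup_{N\to\infty}\frac{\mathbb E\ln Z_N(\beta)}N\le\frac1{m_1}\Big\{\ln\mathbb E\big[(\mathsf E\dot X^{m_2})^{m_1/m_2}\big]-\alpha(k-1)\ln\mathbb E\big[(\mathsf E\hat X^{m_2})^{m_1/m_2}\big]\Big\}. \tag{4.11}
$$

*Proof of Proposition 1.2.* Let $0<y<z$. Draw $\rho\sim Q$, then $h\sim\rho$, and give the input spin the law proportional to $e^{-\beta(\sigma h)^-}$. The normalizing constant lies in $[1,2]$.

If all the fields entering a clause have the same strict sign, the cheapest choice is to flip the spin with the weakest field. Otherwise the clause costs nothing. Likewise, a clause containing the shared spin $\sigma$ costs $(\sigma u)^-$, where $u$ is its warning. Hence $-\beta^{-1}\ln\hat X\to\hat\varphi$ and $-\beta^{-1}\ln\dot X\to\dot\varphi$ as $\beta\to\infty$, uniformly in the fields.

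The left side of (4.11) is at least $-\beta\mathsf e_\bullet$. Take $m_1=y/\beta$ and $m_2=z/\beta$, divide by $\beta$, and let $\beta\to\infty$. This gives $\mathsf e_\bullet\ge\mathcal E_2(y,z,Q)$. The limit $y\uparrow z$ covers the case $y=z$, and the limit $y\downarrow0$ gives $\mathsf e_\bullet\ge\mathcal E_1(z,Q)$. ∎
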